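\documentclass[journal,twoside,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\defeq}{\triangleq}
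\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

\title{Asymptotically Half of All Lattices Are \\ Better Quantizers Than Random Codebooks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lattice quantizers whose normalized second moment is strictly below Zador's
random-coding bound are shown to exist in every sufficiently large dimension
$n$. This follows from a limit law. The normalized second moment of a
Haar-random lattice is asymptotically Gaussian around Zador's bound, with a
standard deviation of order $n^{-5/4}(16/27)^{n/4}$. The proportion of lattices
that beat the bound thus tends to one half. The average over all lattices, on
the other hand, exceeds the bound by an amount of order
$n^{-3/2}(16/27)^{n/2}$. Both constants are determined. The results are
asymptotic and do not exhibit a specific lattice.
\end{abstract}

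\section{Introduction}
\label{sec:intro}

\IEEEPARstart{A}{lattice} quantizer replaces a point of $\R^n$ by the nearest
point of a lattice $L$. If the Voronoi region $\Omega$ of $L$ is scaled to unit
volume, the quality of the quantizer is measured by the \emph{normalized second
moment} (NSM)
\begin{equation}\label{eq:G}
 G(L) \defeq \frac1n\int_\Omega \|\bx\|^2\,d\bx ,
\end{equation}
and a classical problem asks how small this number can be
\cite[Ch.~2]{splag}.

The answer is known in dimensions two \cite{fejestoth}, three \cite{barnes},
and, by a recent preprint, four \cite{liu}. Pook-Kolb, Agrell, and Allen
\cite{source} completed a list of conjecturally optimal lattices up to
dimension $16$. The last two entries, in dimensions $13$ and $14$, are glued
lattices whose scale factors were found by analyzing Voronoi regions with more
than $10^{11}$ faces. Such an analysis is out of reach in high dimensions.

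There, the standard benchmark is Zador's upper bound \cite{zador}
\begin{equation}\label{eq:Z}
 Z_n \defeq \frac{\Gamma(1+2/n)}{n\,\kappa_n^{2/n}},
\end{equation}
where $\kappa_n$ is the volume of the unit ball. It is the mean squared error
per dimension of a random codebook, by which we mean a Poisson process of unit
density. Zador's argument says nothing about lattices. Agrell and Allen
\cite{agrell23} compared the best known lattices with $Z_n$ up to dimension
$48$ and found values below it in only some of these dimensions. A theorem of
Poltyrev \cite{zamir96} shows that the optimal NSM has the same limit
$1/(2\pi e)$ as $Z_n$. Ordentlich \cite{ordentlich} proved that most lattices
are within a factor $1+O(1/n)$ of the ball, and hence of $Z_n$. To our
knowledge, it has remained open whether lattices satisfy $G\le Z_n$ in
infinitely many dimensions.

We answer this question by determining the distribution of the NSM. Let $\mu_n$
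be the $\mathrm{SL}_n(\R)$-invariant probability measure on the lattices of unit
volume. Let $\delta_n$ be the probability that $\|\bx_1+\bx_2-\bx_3\|\le1$ for
three independent uniform points of the unit ball. By Appendix~\ref{app:overlap},
\begin{equation}\label{eq:delta}
 \delta_n \sim \sqrt{\frac{32}{3\pi n}}\left(\frac{16}{27}\right)^{n/2}.
\end{equation}
The scale of the fluctuations is
\begin{equation}\label{eq:sigma}
 \sigma_n \defeq \frac{Z_n}{n}\sqrt{\frac{\pi\delta_n}{2}}
 \sim \frac{(8\pi/3)^{1/4}}{2\pi e\, n^{5/4}}\left(\frac{16}{27}\right)^{n/4}.
\end{equation}

\begin{theorem}\label{th:main}
Let $L$ have law $\mu_n$. As $n\to\infty$, the ratio $(G(L)-Z_n)/\sigma_n$
converges in distribution to a standard Gaussian. Moreover,
\begin{equation}\label{eq:meanvar}
 \Var G(L)\sim\sigma_n^2,\qquad \E G(L)-Z_n\sim \frac{Z_n\delta_n}{2n}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:zador}
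We have $\mu_n\{L\colon G(L)<Z_n\}\to1/2$. For every fixed $C>0$ and every
sufficiently large $n$, there is an $n$-dimensional lattice with
$G(L)<Z_n-C\sigma_n$.
\end{corollary}

The mean in \eqref{eq:meanvar} lies \emph{above} $Z_n$. The usual method of
averaging the NSM over all lattices therefore cannot prove
Corollary~\ref{cor:zador}, however accurately the average is evaluated.

Two tools of \cite{source} have counterparts here. The first is the
\emph{theta image,} the number of lattice vectors up to a given length, which
serves in \cite{source} to identify lattices. For a random lattice, one linear
functional of the theta image determines $G-Z_n$ to leading order
(Theorem~\ref{th:one}). The second is \emph{generalized gluing.} In high
dimensions, one random glue vector of large prime order takes any lattice below
Zador's bound with probability close to one half (Corollary~\ref{cor:glue}).

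The proof has two steps. First, we calculate two moments of the fraction of
space that is left uncovered by equal balls around the lattice points. Schmidt
\cite{schmidt58} and Rogers \cite{rogers58} showed by inclusion--exclusion that
averages of this kind are close to their Poisson values. We follow their
approach, but we need the first correction term, for volumes proportional to
$n$. It is obtained by summing exactly the contributions of all dependencies
among boundedly many points, and it comes from parallelograms. Its exponential
rate also occurs in the variance of the volume of a Poisson--Voronoi cell
\cite{alishahi}.

This reduces $G-Z_n$ to a sum over lattice vectors, and the second step is to
show that the sum is Gaussian. Str\"ombergsson and S\"odergren \cite{strom}
proved a central limit theorem for the number of lattice vectors in a ball of
subexponential volume. Our sum involves exponentially many vectors. We treat it
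by Stein's method, in the form that Meckes \cite{meckes} used for
eigenfunctions of the Laplacian, which requires only four moments.

\section{Lattice Definitions}

\subsection{Basic notions}

Vectors are row vectors, lattices have unit volume, and $n$ is assumed to be
large. The norm and inner product of $L^2(\R^n)$ are $\|\cdot\|_2$ and
$\langle\cdot,\cdot\rangle$. The norm of $L^2(\mu_n)$ is $\|\cdot\|_\mu$.

A quantity is \emph{negligible} if it is $O(\rho^n)$ for some constant
\begin{equation}
 \rho<\sqrt{16/27}=0.7698\ldots,
\end{equation}
and $a\simeq b$ means that $a-b$ is negligible. By \eqref{eq:delta}, a
negligible quantity is $o(\delta_n/n^C)$ for every $C$.

Let $K_t$ be the closed ball of volume $t$ centered at the origin. The
\emph{uncovered fraction} is
\begin{equation}
 u_t(L)\defeq\vol(\Omega\setminus K_t).
\end{equation}
It is the probability that $L+\bz$ misses $K_t$ when $\bz$ is uniform on
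$\R^n/L$. The corresponding probability for a random codebook is $e^{-t}$.

For a fixed exponent $\alpha>0$, the distortion of $L$ relative to that of a
random codebook is
\begin{equation}\label{eq:R}
 R_\alpha(L)\defeq
 \frac{\int_\Omega\|\bx\|^\alpha d\bx}{\Gamma(1+\alpha/n)\kappa_n^{-\alpha/n}}
 =\int_0^\infty u_t(L)\,\nu(dt),
\end{equation}
where $\nu(dt)\defeq t^{\alpha/n-1}dt/\Gamma(\alpha/n)$. The second form follows
from $\|\bx\|^\alpha=\int_0^{\|\bx\|}d(r^\alpha)$ and $t=\kappa_nr^n$. Note that
$R_2=G/Z_n$ and $\int e^{-t}\nu(dt)=1$.

The \emph{overlap function} is $\omega_t(\bv)\defeq\vol(K_t\cap(K_t+\bv))$.
Directly from the definitions,
\begin{equation}\label{eq:omega}
 \int\omega_t=t^2,\qquad \|\omega_t\|_2^2=t^3\delta_n .
\end{equation}

\subsection{Random lattices}

A tuple of vectors of $L$ is \emph{primitive} if it extends to a basis. The mean
value formula of Siegel \cite{siegel}, Rogers \cite{rogers55}, and Schmidt
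\cite{schmidt57} states that for $1\le m<n$ and Borel $F\ge0$,
\begin{equation}\label{eq:siegel}
 \E\sum_{\text{primitive}}F(\bv_1,\ldots,\bv_m)
 =\frac{\int F}{\zeta(n)\cdots\zeta(n-m+1)} .
\end{equation}
If the sum is over all linearly independent $m$-tuples, the right-hand side is
$\int F$.

We also need Rogers' formula for arbitrary tuples. Take $k<n$ nonzero lattice
vectors as the rows of a matrix. Its column space is a rational subspace
$W\subseteq\R^k$ that lies in no coordinate hyperplane. Let $m=\dim W$, and let
the columns of $\bC_W$ be a basis of $W\cap\Z^k$. The matrix is then $\bC_W\bV$,
where the rows of $\bV$ are $m$ independent lattice vectors. Hence
\begin{equation}\label{eq:rogers}
 \E\sum_{\bv_1,\ldots,\bv_k\ne\bzero}F(\bv_1,\ldots,\bv_k)
 =\sum_W\int_{\R^{m\times n}}F(\bC_W\bV)\,d\bV .
\end{equation}

For an integrable function $f$, define the centered lattice sum
\begin{equation}
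 Sf(L)\defeq\sum_{\bv\in L\setminus\{\bzero\}}f(\bv)-\int f .
\end{equation}
Then $\E Sf=0$. If $f$ is also even and square integrable, \eqref{eq:rogers}
gives $\E(Sf)^2=2\sum\int f(p\bx)f(q\bx)\,d\bx$, summed over coprime $p,q\ge1$.
Each term is at most $(pq)^{-n/2}\|f\|_2^2$ in magnitude, so
\begin{equation}\label{eq:isometry}
 \|Sf\|_\mu^2=2\|f\|_2^2\,\bigl(1+O(2^{-n/2})\bigr).
\end{equation}
We write $X_t\defeq S\omega_t$. Averaged over $\bz$, the number of ordered pairs
of distinct points of $L+\bz$ in $K_t$ is $X_t+t^2$.

\subsection{Shifted lattices}
\label{sec:shifted}

Given $L$, let $\bz_1$ and $\bz_2$ be independent and uniform on $\R^n/L$. The
points of $L+\bz_s$ have \emph{color} $s$. The \emph{lift} of a point $\bx$ of
color $s$ is $[\bx\;\be_s]\in\R^{n+2}$, where $\be_1,\be_2$ is the standard basis
of $\R^2$. A tuple $\bx_1,\ldots,\bx_k$ with colors $s_1,\ldots,s_k$ is
\emph{free} if its lifts are linearly independent.

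A vector $\bc\in\Q^k$ is a \emph{combination of color $s$} if
$\sum c_i\be_{s_i}=\be_s$. It is \emph{realized} if $\sum c_i\bx_i\in L+\bz_s$.
For a free tuple, the realized combinations correspond bijectively to the
colored points whose lifts lie in the span of the lifts of the tuple.

Free tuples behave exactly like the following \emph{independent model.} Let
$\widehat\Z=\prod_p\Z_p$ be the profinite integers. Choose
$\bx_1,\ldots,\bx_k$ uniformly in $K_t$ and $\bxi_1,\ldots,\bxi_k$ uniformly in
$\widehat\Z^n$, all independently. Declare a combination to be realized if
$\sum c_i\bxi_i\in\widehat\Z^n$. For $c_i=a_i/a_0$ with integers $a_i$, this
means that $\sum_{i\ge1}a_i\bxi_i\equiv\bzero\pmod{a_0}$.

\begin{lemma}\label{lem:model}
Fix $k<n$ and the colors. Let $F\ge0$ be a Borel function of a tuple and of its
set of realized combinations. The expected sum of $F$ over all free tuples in
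$K_t$ is $t^k$ times the expectation of $F$ in the independent model.
\end{lemma}

\begin{IEEEproof}
Select one base index for each color that occurs. Summing over the base point
of color $s$ and averaging over $\bz_s$ amounts to integrating that point over
$\R^n$. Subtract from each of the $m$ other points the base point of its color.
The differences are lattice vectors, and they are independent exactly when the
tuple is free. Let them be the rows of $\bV$. A combination is realized exactly
when its $m$ nonbase coordinates belong to
\[
 \Lambda(\bV)\defeq\{\bc'\in\Q^m\colon \bc'\bV\in L\}.
\]

Fix a lattice $\Lambda\supseteq\Z^m$ of index $q$, with generator matrix $\bM$.
Then $\Lambda(\bV)=\Lambda$ if and only if the rows of $\bM\bV$ form a primitive
tuple. By \eqref{eq:siegel}, such $\bV$ have the constant intensity
\begin{equation}\label{eq:weight}
 \frac{q^{-n}}{\zeta(n)\cdots\zeta(n-m+1)} .
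\end{equation}
These numbers sum to $1$ over all $\Lambda$, since independent tuples have
intensity $1$.

In the model, the corresponding differences of the $\bxi_i$ form a uniform
matrix $\boldsymbol\Xi$ over $\widehat\Z$. It yields $\Lambda$ if and only if
$\bM\boldsymbol\Xi$ has entries in $\widehat\Z$ and rank $m$ modulo every prime.
The first event has probability $q^{-n}$. Given this event, $\bM\boldsymbol\Xi$
is uniform, so the second has probability
$\prod_p\prod_{j=0}^{m-1}(1-p^{j-n})$. The product is \eqref{eq:weight}.
\end{IEEEproof}

\section{Dependencies Between Points in a Ball}
\label{sec:extra}

In this section we work in the independent model and rescale $K_t$ to the unit
ball. An \emph{extra point} is a realized combination $\bc$, other than a
standard basis vector, for which $\sum c_i\bx_i$ lies in the ball. Its
\emph{support} is $\{i\colon c_i\ne0\}$. A combination is a
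\emph{parallelogram} if its nonzero entries are $1,1,-1$ in some order.

\begin{proposition}\label{prop:extra}
There is an absolute constant $D$ such that the following hold uniformly in
$k\le n-2$ and in the colors.
\begin{itemize}
\item[(a)] Except with probability $n^{O(1)}2^{-n}$, the union of the supports of
all extra points has at most $D$ elements.
\item[(b)] Except with negligible probability, there is either no extra point or
exactly one, which is a parallelogram.
\end{itemize}
\end{proposition}

Part (b) will identify the correction term. The smaller exceptional probability
in part (a) is needed to withstand the cancellation in inclusion--exclusion.
The proof occupies the next three subsections.

\subsection{A single combination}

Write a combination in lowest terms as $c_i=a_i/a_0$ with $a_0\ge1$, and let
$\ba=[a_0\;a_1\cdots a_k]$. It is realized with probability $a_0^{-n}$. If
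$\bx_0$ is a further uniform point of the ball, the probability $P(\ba)$ that
$\bc$ is realized and lies in the ball is therefore $\kappa_n$ times the density
of $\sum_{i\ge0}a_i\bx_i$ at the origin. This density is continuous.

Bobkov and Chistyakov \cite{bobkov} proved that for independent random vectors
in $\R^n$ with densities bounded by $M_i$, the supremum $M$ of the density of
the sum satisfies $M^{-2/n}\ge e^{-1}\sum M_i^{-2/n}$. With
$M_i=1/(\kappa_n|a_i|^n)$ for $a_i\ne0$, we obtain
\begin{equation}\label{eq:Pa}
 P(\ba)\le\min\Bigl\{a_0^{-n},\ \bigl(e/\|\ba\|^2\bigr)^{n/2}\Bigr\}.
\end{equation}

The number of $\ba\in\Z^{k+1}$ with $\|\ba\|^2\le r$ is at most
\[
 e^n\Bigl(\sum_{j\in\Z}e^{-nj^2/r}\Bigr)^{n-1}
 \le e^n\bigl(1+\sqrt{\pi r/n}\bigr)^{n-1}.
\]
The sum of $P(\ba)$ over $r/2<\|\ba\|^2\le r$ is thus at most
\[
 (2e^3)^{n/2}\,r^{-1/2}\bigl(r^{-1/2}+\sqrt{\pi/n}\bigr)^{n-1}.
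\]
We add these bounds for $r=400,800,1600,\ldots$. Since $\sqrt{2e^3}/20<1/2$,
\begin{equation}\label{eq:large}
 \sum_{\|\ba\|^2>200}P(\ba)=O(2^{-n}).
\end{equation}
Only $n^{O(1)}$ vectors have $\|\ba\|^2\le200$.

\subsection{Many extra points}

Let $\bA$ be the Gram matrix of $s$ of the points $\bx_i$. For fixed $s$ and
$\tau\in(0,1)$,
\begin{equation}\label{eq:gram}
 \Pr(\det\bA\le\tau)\le n^{O(1)}\tau^{n/2}.
\end{equation}
To see this, write $\det\bA=d_1^2\cdots d_s^2$, where $d_i$ is the distance of
the $i$th point from the span of the earlier ones. Given the earlier points,
$d_i$ is the length of a vector in the unit ball of $\R^{n-i+1}$ with density at
most $\kappa_{i-1}/\kappa_n$. The conditional mean of $d_i^{-(n-s)}$ is hence at
most $n\kappa_{i-1}\kappa_{n-i+1}/\kappa_n=n^{O(1)}$. Markov's inequality gives
\eqref{eq:gram}.

We now prove part (a). By \eqref{eq:Pa} and \eqref{eq:large}, we may assume that
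every extra point has $a_0=1$ and $\|\bc\|^2\le200$. Suppose that the supports
cover more than $D$ indices. Choose $D+1$ of them, and for each an extra point
whose support contains it. Let $\bA$ be the Gram matrix of the at most
$200(D+1)$ points in these supports. We claim that $\det\bA\le1/4$ if $D$ is a
large enough constant. Part (a) then follows from \eqref{eq:gram} and a union
bound over $n^{O(1)}$ index sets.

Assume that $\det\bA>1/4$. The diagonal entries are at most $1$, so the
eigenvalues satisfy
\[
 \sum_j(\lambda_j-1-\ln\lambda_j)<\ln4 .
\]
All terms are nonnegative, which forces $0.1\le\lambda_j\le4$. On this interval,
$\lambda-1-\ln\lambda\ge(\lambda-1)^2/8$. The squares of the entries of
$\bA-\bI$ therefore sum to less than $12$.

Let $i$ be a chosen index and $\bc$ its extra point. Let $\bc'$ be $\bc$ with
the $i$th entry replaced by zero. The entries of $\bc$ sum to $1$ and $\bc$ is
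not a standard basis vector, so $\bc'$ is a nonzero integer vector. Thus
\begin{align*}
 1\ge\bc\bA\bc^T
 &=c_i^2+c_i\bigl[(\bc+\bc')(\bA-\bI)\bigr]_i+\bc'\bA\bc'^T\\
 &\ge1.1+c_i\bigl[(\bc+\bc')(\bA-\bI)\bigr]_i .
\end{align*}
Since $|c_i|\,\|\bc+\bc'\|\le400$, the $i$th column of $\bA-\bI$ has length at
least $1/4000$. This holds for $D+1$ columns, which is impossible for
$D=12\cdot4000^2$.

\subsection{Parallelograms}

Because $a_0=a_1+\cdots+a_k$, the number $\|\ba\|^2$ is even. The value $2$
corresponds to standard basis vectors and the value $4$ to parallelograms. By
\eqref{eq:Pa} and \eqref{eq:large}, an extra point that is not a parallelogram
occurs with probability at most $n^{O(1)}(e/6)^{n/2}$. This is negligible, since
$e/6<16/27$.

It remains to exclude two different parallelograms $\bc$ and $\bc'$ that are
both extra points. Let $\bA$ be the Gram matrix on the union of their supports,
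and let $\bA_0$ be its $3\times3$ block on the support of $\bc$. The block has
trace at most $3$, and $\beta\defeq\bc\bA_0\bc^T/3\le1/3$. We apply Fischer's
inequality, and then Hadamard's inequality in an orthonormal basis that contains
$\bc/\sqrt3$. This gives
\[
 \det\bA\le\det\bA_0\le\beta\Bigl(\frac{3-\beta}{2}\Bigr)^2\le\frac{16}{27}.
\]
Equality throughout requires that $\bA_0=\frac43\bI-\frac13\bc^T\bc$ and that
$\bA$ is the direct sum of $\bA_0$ and an identity matrix. If the supports have
$\ell$ common elements, such a matrix satisfies
\[
 \bc'\bA\bc'^T=3+\frac{\ell-(\bc\cdot\bc')^2}{3}\ge\frac73 ,
\]
because $\bc'\ne\pm\bc$. This contradicts $\bc'\bA\bc'^T\le1$.

There are finitely many patterns $(\bc,\bc')$ up to relabeling, and for each the
possible matrices $\bA$ form a compact set. Hence $\det\bA\le\tau$ for an
absolute constant $\tau<16/27$. By \eqref{eq:gram} and a union bound, this has
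negligible probability, which completes the proof of
Proposition~\ref{prop:extra}.

\section{The Uncovered Fraction}
\label{sec:uncovered}

\subsection{Inclusion--exclusion over independent sets}

The following is a truncated form of Whitney's broken circuit argument
\cite{whitney}. Let $\mathcal P$ be a finite, totally ordered family of nonzero
vectors. Call $I\subseteq\mathcal P$ \emph{good} if it is linearly independent
and no $p\in\mathcal P\setminus I$ is a linear combination of elements of $I$
that are larger than $p$. Let $N_j$ be the number of good sets of size $j$.

\begin{lemma}\label{lem:sieve}
For every $k\ge1$,
\[
 \Bigl|\mathbf 1\{\mathcal P=\emptyset\}-\sum_{j<k}(-1)^jN_j\Bigr|\le N_k .
\]
\end{lemma}

\begin{IEEEproof}
The empty family is trivial. Otherwise, let $p_0$ be the smallest element. A
good set that omits $p_0$ does not have $p_0$ in its span, and $p_0$ is larger
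than no element. Adding or removing $p_0$ therefore preserves goodness. This
cancels all terms of the sum, except for the good sets of size $k-1$ that omit
$p_0$. Adding $p_0$ maps these injectively to good sets of size $k$.
\end{IEEEproof}

\subsection{Two moments}

\begin{proposition}\label{prop:moments}
Uniformly for $0<t\le0.27n$,
\begin{align}
 \E u_t&\simeq e^{-t}\bigl(1+\tfrac18t^3\delta_n\bigr),\label{eq:m1}\\
 \E[u_tX_t]&\simeq e^{-t}t^3\delta_n ,\label{eq:m3}
\end{align}
and uniformly for $0<t\le0.135n$,
\begin{equation}\label{eq:m2}
 \E u_t^2\simeq e^{-2t}\bigl(1+\tfrac34t^3\delta_n\bigr).
\end{equation}
\end{proposition}

\begin{IEEEproof}
Order the colored points in $K_t$ by length, with a fixed rule for ties. We apply
Lemma~\ref{lem:sieve} to the lifts of the points of the \emph{active} colors, in
three cases.
\begin{itemize}
\item[(A)] Color $1$ is active. We set $w=t$ and $\ell=0$, and the target is
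$E=\E u_t$.
\item[(B)] Both colors are active. We set $w=2t$ and $\ell=0$, and the target is
$E=\E u_t^2$.
\item[(C)] Color $1$ is active. We sum over all ordered pairs of distinct points
of color $2$ in $K_t$, called \emph{passive,} and take the lifts modulo the span
of the two passive lifts. They remain nonzero. We set $w=t$ and $\ell=2$, and
the target is $E=\E[u_t(X_t+t^2)]$.
\end{itemize}
In each case, $w\le0.27n$.

\emph{Passing to the model.} Consider the independent model with $\ell$ passive
points and a set $I$ of $j$ active points. In case (B), the colors are
independent and uniform. An extra point is \emph{blocking} if it has an active
color and precedes all active points of its support. For $J\subseteq I$, let
$\chi(J)=1$ if no blocking point has its active support inside $J$, and
$\chi(J)=0$ otherwise. This depends only on the passive points and the points of
$J$, and $\chi(\emptyset)=1$.

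Let $\chi_j\defeq\E\chi(I)$. By Lemma~\ref{lem:model}, the expected number of
good sets of size $j$, summed over the passive pairs in case (C), is
$t^\ell\chi_jw^j/j!$. We truncate at $k=n-4$. Since
\begin{equation}\label{eq:trunc}
 w^k/k!\le n^{O(1)}(0.27e)^n,\qquad 0.27e<0.74,
\end{equation}
Lemma~\ref{lem:sieve} gives
\begin{equation}\label{eq:alt}
 E\simeq t^\ell\sum_{j<k}\frac{(-w)^j}{j!}\chi_j .
\end{equation}

\emph{Summing the series.} We show that $\chi_j$ is very nearly a polynomial in
$j$. Define
\[
 h(J)\defeq\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\chi(J'),
\]
so that $\chi(I)=\sum_{J\subseteq I}h(J)$ and $|h(J)|\le2^{|J|}$. The mean
$h_a\defeq\E h(J)$ depends only on $a=|J|$. If an element of $J$ belongs to the
support of no extra point, the terms of $h(J)$ cancel in pairs. Outside the
exceptional event of Proposition~\ref{prop:extra}(a), only the sets with
$|J|\le D$ therefore contribute to $\chi(I)$. On that event, both $\chi(I)$ and
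the sum over these sets are bounded by $n^{O(1)}$. Hence
\[
 \chi_j=\sum_{a=0}^D\binom ja h_a+O\bigl(n^{O(1)}2^{-n}\bigr).
\]
The error term contributes at most $n^{O(1)}e^w2^{-n}$ to \eqref{eq:alt}. This
is negligible, since $e^{0.27}/2<0.66$. In the main term, we extend the sum to
all $j\ge0$. The added terms decrease geometrically and are negligible by
\eqref{eq:trunc}. We obtain
\begin{equation}\label{eq:resum}
 E\simeq t^\ell e^{-w}\sum_{a=0}^D\frac{(-w)^a}{a!}h_a .
\end{equation}

\emph{The coefficients.} In \eqref{eq:resum}, it suffices to know each $h_a$ up
to a negligible error. We have $h_0=1$. Let $J\ne\emptyset$, and suppose that
there is at most one extra point. Then $h(J)=-1$ if there is a blocking point
with active support exactly $J$, and $h(J)=0$ otherwise. By
Proposition~\ref{prop:extra}(b), $-h_a$ is thus, up to a negligible error, the
expected number of blocking parallelograms with active support $J$.

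A given parallelogram is an extra point with probability $\delta_n$.
Conditioned on this, its four vertices are, after changes of sign, uniform among
the quadruples in the ball with sum zero. Their lengths are therefore
exchangeable and almost surely distinct. The extra point is blocking with
conditional probability $1/4$ if the support has three active points, and $1/2$
if it has one active point and the color is active.

Three points of equal color support three parallelograms, and three points of
mixed colors support two. In case (B), the average number is
$\frac14\cdot3+\frac34\cdot2=\frac94$. In case (C), the parallelograms of color
$1$ that involve passive points are the two that add $\pm$ their difference to
one active point. All coefficients with $a\geq1$ are hence negligible, except
\begin{align*}
 \text{(A)}\quad&h_3\simeq-\tfrac34\delta_n,\\
 \text{(B)}\quad&h_3\simeq-\tfrac9{16}\delta_n,\\
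 \text{(C)}\quad&h_3\simeq-\tfrac34\delta_n,\qquad h_1\simeq-\delta_n .
\end{align*}
In cases (A) and (B), \eqref{eq:resum} is now \eqref{eq:m1} and \eqref{eq:m2}. In
case (C), it reads
\[
 \E[u_t(X_t+t^2)]\simeq t^2e^{-t}\bigl(1+t\delta_n+\tfrac18t^3\delta_n\bigr).
\]
Subtracting $t^2$ times \eqref{eq:m1} gives \eqref{eq:m3}.
\end{IEEEproof}

\subsection{Reduction to a lattice sum}

Let $t\le T\defeq0.135n$. By \eqref{eq:m1} and \eqref{eq:m2},
$\E(u_t-e^{-t})^2\simeq\frac12e^{-2t}t^3\delta_n$. By \eqref{eq:omega} and
\eqref{eq:isometry}, $\E X_t^2\simeq2t^3\delta_n$. Together with \eqref{eq:m3}
and $\E X_t=0$, this yields
\begin{equation}\label{eq:linear}
 \bigl\|u_t-e^{-t}-\tfrac12e^{-t}X_t\bigr\|_\mu^2
 \simeq\bigl(\tfrac12-1+\tfrac12\bigr)e^{-2t}t^3\delta_n=0 .
\end{equation}
The fluctuations of $u_t$ are thus explained by pairwise overlaps. We now
integrate over $t$.

\begin{proposition}\label{prop:linear}
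Fix $\alpha>0$, and let $f\defeq\frac12\int_0^\infty e^{-t}\omega_t\,\nu(dt)$.
Then $\|R_\alpha-1-Sf\|_\mu^2$ is negligible, and
\begin{equation}\label{eq:meanR}
 \E R_\alpha-1\simeq\frac{\delta_n}{8}\,\frac{\Gamma(3+\alpha/n)}{\Gamma(\alpha/n)}
 \sim\frac{\alpha\delta_n}{4n}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
By \eqref{eq:R} and Minkowski's inequality,
\[
 \|R_\alpha-1-Sf\|_\mu\le
 \int_0^\infty\bigl\|u_t-e^{-t}-\tfrac12e^{-t}X_t\bigr\|_\mu\,\nu(dt).
\]
We split this integral into parts whose squares are negligible, using
$\nu([0,2^n])=O(1)$ and $e^{-0.27}<0.764$.

The range $t\le T$ is covered by \eqref{eq:linear}. For $t>T$, the terms
$e^{-t}$ and $e^{-t}\|X_t\|_\mu$ integrate to at most $n^{O(1)}e^{-T}$. For
$T<t\le2^n$, we have $u_t\le u_T$, and $\|u_T\|_\mu^2$ is negligible by
\eqref{eq:m2}. Finally, the number of points of $L+\bz$ in $K_t$ has mean $t$
and, since $\E X_t=0$, variance $t$. Chebyshev's inequality gives
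\begin{equation}\label{eq:cheb}
 \E u_t^2\le\E u_t\le1/t ,
\end{equation}
so the integral of $\|u_t\|_\mu$ over $t>2^n$ is $O(2^{-n/2})$.

For \eqref{eq:meanR}, integrate \eqref{eq:m1} over $t\le2T$. For $2T<t\le2^n$,
$\E u_t\le\E u_{2T}$ is negligible by \eqref{eq:m1}, and for $t>2^n$ we use
\eqref{eq:cheb}. The integral of the right-hand side of \eqref{eq:m1} over
$t>2T$ is negligible as well.
\end{IEEEproof}

\section{The Distribution of the NSM}
\label{sec:clt}

\subsection{The relevant shell}

For fixed $t$, the mass of $\omega_t^2$ is concentrated near
$\|\bv\|^2=\frac43\kappa_n^{-2/n}$. We introduce a Gaussian function whose square
is concentrated on the same shell. Let
\begin{equation}\label{eq:y}
 y\defeq\frac{3n\kappa_n^{2/n}}{16\pi}\longrightarrow\frac{3e}{8}=1.019\ldots
\end{equation}
and $\bw\defeq\sqrt{4\pi y}\,\bv$, and define
\begin{equation}
 \gamma(\bv)\defeq(2y)^{n/4}e^{-\|\bw\|^2/4},\quad
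 Q(\bv)\defeq\frac{\|\bw\|^2-n}{\sqrt{2n}} .
\end{equation}
Then $\gamma^2$ is a probability density under which $\bw$ is standard Gaussian
and $Q$ is asymptotically standard Gaussian. Let
\begin{equation}
 \phi_*(q)\defeq(3/2)^{1/4}e^{-q^2/8},\qquad g_*\defeq\gamma\,\phi_*(Q).
\end{equation}
For a standard Gaussian $N$, we have $\E\phi_*(N)^2=1$.
Appendix~\ref{app:overlap} shows that for every fixed $t>0$,
\begin{equation}\label{eq:profile}
 \bigl\|\omega_t/\sqrt{t^3\delta_n}-g_*\bigr\|_2\to0 .
\end{equation}

\subsection{Four moments}

\begin{lemma}\label{lem:four}
Let $g_1,\ldots,g_4$ be even functions that satisfy $|g_i|\le n^C\gamma$ and
vanish for $|Q|>C$, where $C$ is a constant. Then
\[
 \E\prod_{i=1}^4Sg_i=4\sum\langle g_i,g_j\rangle\langle g_k,g_l\rangle+o(1),
\]
where the sum is over the three pairings of $\{1,2,3,4\}$.
\end{lemma}

\begin{IEEEproof}
In \eqref{eq:rogers}, a subspace that contains the $i$th coordinate axis
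contributes $\int g_i$ times a term for the other indices. By
inclusion--exclusion, centering removes exactly the subspaces that contain an
axis. Those that remain have dimension $m\in\{1,2,3\}$.

Let $H\defeq\det(\bC_W^T\bC_W)$, which is the sum of the squares of the maximal
minors of $\bC_W$. These minors are integers and determine $W$, so there are
$O(r^3)$ subspaces with $H\le r$. A Gaussian integration bounds the term of $W$
by
\begin{equation}\label{eq:termW}
 n^{4C}\bigl(4y^{2-m}/H\bigr)^{n/2}.
\end{equation}
The limit in \eqref{eq:y} lies between $1$ and $5/4$, so the terms with $H\ge5$
sum to $o(1)$. We examine the finitely many subspaces with $H\le4$.

If $m=3$, the integer normal of $W$ has no zero entry. Thus $H=4$, and
\eqref{eq:termW} is $n^{4C}y^{-n/2}=o(1)$.

If $m=1$, then $W$ is spanned by a vector with entries $\pm1$. Its term is at
most $n^{4C}$ times
\[
 \sup_{|Q|\le C}\gamma^2=(2y/e)^{n/2}e^{O(\sqrt n)},
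\]
and this is exponentially small, since $2y/e\to3/4$.

If $m=2$, the four rows of $\bC_W$ are nonzero, and no three are parallel
because $W$ contains no axis. Then $H\le4$ forces two parallel pairs and four
minors equal to $\pm1$. Hence $W$ is spanned by $\be_i\pm\be_j$ and
$\be_k\pm\be_l$, where now the $\be_i$ are the standard basis of $\R^4$. Each
pairing gives four such subspaces, and each of them contributes
$\langle g_i,g_j\rangle\langle g_k,g_l\rangle$.
\end{IEEEproof}

\subsection{The Gaussian limit}

\begin{proposition}\label{prop:clt}
The variable $Y_n\defeq Sg_*/\sqrt2$ converges in distribution to a standard
Gaussian. Moreover, $\E Y_n=0$ and $\E Y_n^2\to1$.
\end{proposition}

\begin{IEEEproof}
For bounded continuous $\phi$, we have $\|\gamma\phi(Q)\|_2^2\to\E\phi(N)^2$.
With \eqref{eq:isometry}, this gives the second moment. It also shows, by
approximation of $\phi_*$, that it suffices to prove the limit law for
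$g=\gamma\phi(Q)$, where $\phi$ is smooth with compact support and
$\E\phi(N)^2=1$.

Fix $m\ge1$. For $j=1,\ldots,m$, the operator
\[
 \mathcal D_j\defeq v_{2j-1}\frac{\partial}{\partial v_{2j-1}}
 -v_{2j}\frac{\partial}{\partial v_{2j}}
\]
generates a one-parameter subgroup of $\mathrm{SL}_n(\R)$, which preserves
$\mu_n$. The derivative of $Sg$ along this subgroup is $S\mathcal D_jg$. For
real $\tau$, we differentiate the constant $\E[(S\mathcal D_jg)e^{i\tau Sg}]$
along the subgroup and obtain
\begin{equation}\label{eq:ibp}
 \E\bigl[(S\mathcal D_j^2g)\,e^{i\tau Sg}\bigr]
 =-i\tau\,\E\bigl[(S\mathcal D_jg)^2e^{i\tau Sg}\bigr].
\end{equation}
Differentiation under the expectation is allowed. Indeed, for fixed $n$, the
derivative is locally bounded by a multiple of the squared number of lattice
points in a fixed ball, which is integrable.

Put
\[
 p_j\defeq\tfrac12(w_{2j-1}^2-w_{2j}^2),\quad
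 q_j\defeq p_j^2-w_{2j-1}^2-w_{2j}^2 .
\]
Then $\mathcal D_j\gamma=-p_j\gamma$, $\mathcal D_j^2\gamma=q_j\gamma$, and
$\mathcal D_jQ=4p_j/\sqrt{2n}$. Up to errors $O(n^{-1/2})$ in $L^2(\R^n)$, we
therefore have $\mathcal D_jg=-p_jg$ and $\mathcal D_j^2g=q_jg$.

Under $\gamma^2$, the pairs $(p_j,q_j)$ are independent, $p_j$ has mean $0$ and
variance $1$, and $q_j$ has mean $-1$. As $n\to\infty$, $Q$ becomes independent
of the first $2m$ coordinates. Hence $\langle\mathcal D_jg,\mathcal D_kg\rangle$
tends to $1$ for $j=k$ and to $0$ otherwise, and
\[
 \Bigl\|g+\frac1m\sum_j\mathcal D_j^2g\Bigr\|_2^2\to\frac{\Var q_1}{m}.
\]
Define
\[
 A\defeq Sg+\frac1m\sum_jS\mathcal D_j^2g,\quad
 B\defeq\frac1m\sum_j(S\mathcal D_jg)^2-2 .
\]
By \eqref{eq:isometry}, $\E A^2\to2\Var(q_1)/m$ and $\E(S\mathcal D_jg)^2\to2$.
Lemma~\ref{lem:four} applies to the functions $\mathcal D_jg$. It shows that
$\E[(S\mathcal D_jg)^2(S\mathcal D_kg)^2]$ tends to $12$ for $j=k$ and to $4$
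otherwise. Thus $\E B^2\to8/m$.

By \eqref{eq:ibp}, the characteristic function $\psi(\tau)\defeq\E e^{i\tau Sg}$
satisfies
\[
 \psi'(\tau)+2\tau\psi(\tau)=\E\bigl[(iA-\tau B)e^{i\tau Sg}\bigr].
\]
The left-hand side does not depend on $m$. Letting $n\to\infty$ and then
$m\to\infty$ shows that it tends to zero uniformly on bounded intervals. Since
$\psi(0)=1$, we conclude that $\psi(\tau)\to e^{-\tau^2}$. Hence $Sg$ is
asymptotically Gaussian with variance $2$.
\end{IEEEproof}

\subsection{Proof of the main theorem}

Since $g_*$ is radial, $Y_n$ is, up to an additive constant, a linear functional
of the theta image. This one number controls all the distortions together.

\begin{theorem}\label{th:one}
For fixed $\alpha>0$ and $t>0$, as $n\to\infty$,
\begin{align}
 R_\alpha(L)-1&=\frac\alpha n\sqrt{\frac{\pi\delta_n}{8}}\,\bigl(Y_n(L)+o(1)\bigr),
 \label{eq:Rfinal}\\
 e^tu_t(L)-1&=\sqrt{\frac{t^3\delta_n}{2}}\,\bigl(Y_n(L)+o(1)\bigr),
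 \label{eq:ufinal}
\end{align}
where the terms $o(1)$ tend to zero in $L^2(\mu_n)$.
\end{theorem}

\begin{IEEEproof}
Equation \eqref{eq:ufinal} follows from \eqref{eq:linear}, \eqref{eq:profile},
and \eqref{eq:isometry}. The function $f$ of Proposition~\ref{prop:linear} is
\[
 f=\frac{\sqrt{\delta_n}}{2\Gamma(\alpha/n)}
 \int_0^\infty e^{-t}t^{1/2+\alpha/n}\frac{\omega_t}{\sqrt{t^3\delta_n}}\,dt .
\]
The last fraction has unit norm. By \eqref{eq:profile} and dominated convergence,
the integral differs from $\Gamma(3/2)g_*$ by $o(1)$ in $L^2(\R^n)$. Since
$1/\Gamma(\alpha/n)\sim\alpha/n$ and $\Gamma(3/2)=\sqrt\pi/2$, equation
\eqref{eq:Rfinal} follows from Proposition~\ref{prop:linear} and
\eqref{eq:isometry}.
\end{IEEEproof}

For $\alpha=2$, \eqref{eq:Rfinal} says that $(G-Z_n)/\sigma_n-Y_n\to0$ in
$L^2(\mu_n)$. Proposition~\ref{prop:clt} then gives the limit law and the
variance in Theorem~\ref{th:main}, and \eqref{eq:meanR} gives the mean. In
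particular, $\mu_n\{G<Z_n-C\sigma_n\}\to\Pr(N<-C)$ for each $C\ge0$. This limit
is positive and equals $1/2$ for $C=0$, which proves Corollary~\ref{cor:zador}.

\subsection{Glued lattices}

Let $L_0$ be any $n$-dimensional lattice and $p$ a prime. Choose a glue vector
$\bg$ uniformly among the nonzero elements of $p^{-1}L_0/L_0$. The union of the
cosets $L_0+j\bg$, $0\le j<p$, is a generalized glued lattice in the sense of
\cite[Sec.~II-E]{source}. Let $\pi(L_0,p)$ be the probability that, after
rescaling to unit volume, its NSM is below $Z_n$.

\begin{corollary}\label{cor:glue}
For every $\epsilon>0$, there is an $n_0$ with the following property. If $L_0$
has dimension $n\ge n_0$, then $|\pi(L_0,p)-1/2|<\epsilon$ for all primes $p$
that are sufficiently large, depending on $L_0$ and $\epsilon$.
\end{corollary}

\begin{IEEEproof}
As $p\to\infty$, the rescaled sublattices of index $p$ in $\Z^n$ become
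equidistributed with respect to $\mu_n$ \cite{goldstein}. Duality and linear maps
of determinant $1$ preserve $\mu_n$, so the same is true for the lattices that
contain $L_0$ with index $p$. The glued lattice is uniform among these. Since $G$
is continuous, all limit points of $\pi(L_0,p)$ lie between $\mu_n\{G<Z_n\}$ and
$\mu_n\{G\le Z_n\}$. Both tend to $1/2$ by Theorem~\ref{th:main}.
\end{IEEEproof}

\section{Conclusions}

Zador's upper bound holds for lattices, with strict inequality, in all
sufficiently large dimensions. A typical lattice has an NSM exponentially close
to the bound. The side on which it falls is decided by a weighted count of its
vectors of length about $\sqrt{4/3}$ times the radius of the ball of unit volume.
By Theorem~\ref{th:one}, a deficit of such vectors also makes the lattice better
than a random codebook for any other fixed power of the error, and for covering
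by balls of any fixed density, with probability tending to one.

The margin that we prove is exponentially small, and we do not know how far below
$Z_n$ the optimal lattice lies. The constants in Sec.~\ref{sec:extra} were not
optimized, and the proof gives no useful value for the dimension from which
Corollary~\ref{cor:zador} applies. Whether lattices satisfy Zador's bound in
\emph{every} dimension remains open, as do the optimality conjectures of
\cite{source}.

\appendices

\section{The Overlap of Two Balls}
\label{app:overlap}

We prove \eqref{eq:delta} and \eqref{eq:profile}. Let
$s=\|\bv\|^2(\kappa_n/t)^{2/n}$. Then $\omega_t(\bv)=t\,\theta(s)$, where
$\theta(s)=0$ for $s\ge4$ and otherwise
\[
 \theta(s)=\frac{2\kappa_{n-1}}{\kappa_n}\int_{\sqrt s/2}^1(1-z^2)^{(n-1)/2}dz .
\]
Since $\kappa_{n-1}/\kappa_n\sim\sqrt{n/(2\pi)}$, we have
$\theta(s)=O(\sqrt n\,(1-s/4)^{(n-1)/2})$ on $[0,4]$. Expanding the integrand at
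the lower endpoint gives
\[
 \theta(s)\sim\sqrt{\frac{8}{\pi ns}}\Bigl(1-\frac s4\Bigr)^{(n+1)/2},
\]
uniformly on compact subsets of $(0,4)$. By \eqref{eq:omega},
\begin{equation}\label{eq:deltaint}
 \delta_n=\frac n2\int_0^4\theta(s)^2s^{n/2-1}ds .
\end{equation}
The integrand, including the factor $n/2$, is asymptotic to
\[
 \frac{4-s}{\pi s^2}\,e^{nF(s)},\qquad F(s)\defeq\ln(1-s/4)+\tfrac12\ln s .
\]
The function $F$ is strictly concave and has its maximum at $s=4/3$, where
$e^{2F}=16/27$ and $F''=-27/64$. Laplace's method yields
\[
 \delta_n\sim\frac{3}{2\pi}\sqrt{\frac{128\pi}{27n}}
 \Bigl(\frac{16}{27}\Bigr)^{n/2},
\]
which is \eqref{eq:delta}.

Under the probability density $\omega_t^2/(t^3\delta_n)$, the variable $s$ has a
density proportional to the integrand of \eqref{eq:deltaint}. The same expansion
shows that the density of $\sqrt n\,(s-4/3)$ converges, locally uniformly, to a
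centered Gaussian density with variance $64/27$. By \eqref{eq:y},
\[
 Q=\sqrt{n/2}\,\bigl(\tfrac34t^{2/n}s-1\bigr),
\]
and $t^{2/n}=1+O(1/n)$. The density of $Q$ thus converges to the centered
Gaussian density with variance $2/3$. By Scheff\'e's lemma, the convergence holds
in $L^1(\R)$.

Under $\gamma^2$, the variable $Q$ is a standardized chi-square variable, whose
density converges in $L^1(\R)$ to the standard Gaussian density. Multiplying by
the bounded function $\phi_*^2$ shows that the image of $g_*^2\,d\bv$ under $Q$
also converges in $L^1(\R)$ to the Gaussian density with variance $2/3$.

Both $\omega_t^2/(t^3\delta_n)$ and $g_*^2$ are functions of $Q$, so their
distance in $L^1(\R^n)$ equals the distance of their images and tends to zero.
The inequality $(a-b)^2\le|a^2-b^2|$ for $a,b\ge0$ now gives
\eqref{eq:profile}.

\end{document}
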